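\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\oper}{\mathcal{E}}
\newcommand{\tP}{\tilde{P}_X}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the stability theorem for marginal game-theoretic feature explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan gave one condition on the distribution of the features under which marginal game values depend continuously on the model in $L^2(P_X)$, and another under which they do not. This article proves each half of their theorem in a few lines. The upper bound comes from Fubini's theorem and completing a square, and has a smaller constant. The lower bound comes from evaluating the explanation on a single event, and allows weights of either sign. One clause of the original statement is false for certain degenerate weights, which we determine exactly. Finally, for positive weights, such as those of the Shapley value, the same idea yields a necessary and sufficient condition for stability.
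\end{abstract}

{\footnotesize {\bf keywords}: ML interpretability, marginal game, Shapley value, bounded operator, Radon-Nikodym derivative.}

\section{Introduction}

Predictions of a Machine Learning (ML) model $f$ are often explained by treating the features $X=(X_1,\dots,X_n)$ as players in a game and computing a game value, usually that of Shapley \cite{Shapley,LundbergLee}. In the marginal game, a coalition keeps its own features, and the others are redrawn independently of them. The model is then evaluated at inputs which may be rare in the data. As a result, two models that nearly agree on the data can receive very different explanations.

The work \cite{MKFR} studies this phenomenon by viewing the explanation as a linear operator acting on $f$. Its stability theory culminates in \cite[Theorem 3.4]{MKFR}, which we regard as its main theorem and which motivates the group explainers designed there. The theorem says that the marginal operator is bounded in the $L^2(P_X)$-norm if products of marginals have bounded densities with respect to $P_X$, and is unbounded if some pair of features visits certain rectangles too rarely. The original proof runs as follows.

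\begin{itemize}
\item[$(i)$] For boundedness, the marginal operator is compared with the conditional one. This takes a bound for the conditional operator, an estimate obtained by disintegrating $P_X$, and the transfer of that estimate to games and then to game values \cite[Theorem 3.1, Lemmas A.4 and 3.6, Proposition 3.1]{MKFR}.

\item[$(ii)$] For unboundedness, the model is the indicator of a rectangle. The second moment of its explanation is expanded and the cross terms are estimated, first for two features and then in general. Coalitional values are treated by another expansion \cite[Proposition A.1]{MKFR}.
\end{itemize}

We show that the comparison in $(i)$ and the expansions in $(ii)$ can both be dispensed with.

\vspace{5pt}
\noindent{\bf Summary of key technical results}

\begin{itemize}
\item An increment of the marginal game is bounded directly, with no use of the conditional game or of conditional distributions; see Lemma \ref{lmm::increment}.

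\item On the event $\{X_i\in A,\,X_j\notin B\}$, the explanation of the indicator of $A\times B$ is constant, and this event alone produces the blow-up; see Lemma \ref{lmm::event}. The two lemmas give Theorem \ref{thm::main} at once.

\item The statement in \cite{MKFR} claims that two particular components of the operator are unbounded. For the second component, one more sum of weights must be non-zero. We prove the claim whenever that sum is non-zero and refute it whenever the sum vanishes; see Remark \ref{rem::compare} and Example \ref{ex::sharp}.

\item For positive weights we characterize well-posedness and boundedness, which settles the cases lying between the two conditions of \cite{MKFR}; see Theorem \ref{thm::criterion}.
\end{itemize}

\noindent{\bf Structure of the paper.} Notation and related literature are in \S\ref{sec::prelim}. The complete proof of the main theorem is in \S\ref{sec::proof}, and its hypotheses are discussed in \S\ref{sec::weights}. The characterization, which the main proof does not use, is stated in \S\ref{sec::criterion} and proved in the appendix. We conclude in \S\ref{sec::conclusion}.

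\section{Preliminaries}\label{sec::prelim}

\subsection{Notation and hypotheses}

Let $X$ be a random vector in $\R^n$ with law $P_X$, and let $N=\{1,\dots,n\}$. For $S\subseteq N$ write $-S:=N\setminus S$ and
\[
\mu_S:=P_{X_S}\otimes P_{X_{-S}},\qquad \mu_\varnothing=\mu_N:=P_X,\qquad \tP:=2^{-n}\sum_{S\subseteq N}\mu_S .
\]
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$, and $\|\cdot\|_\infty$ to $L^\infty(P_X)$. We identify a function $g$ with the random variable $g(X)$, which has the same norm. As in \cite{MKFR}, the space of models $H_X$ is the image of $L^2(\tP)$ in $L^2(P_X)$, with the norm $\|\cdot\|$.

When $\tP\ll P_X$, set $r_S:=d\mu_S/dP_X$ and $r:=d\tP/dP_X=2^{-n}\sum_S r_S$. The two hypotheses of the theorem are
\begin{equation}\label{BG}\tag{BG}
r\in L^\infty(P_X),\quad\text{equivalently,}\quad \eps:=\max_{S\subseteq N}\|r_S-1\|_\infty<\infty,
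\end{equation}
and, for an ordered pair $(i,j)$ of distinct indices,
\begin{equation}\label{UO}\tag{UO}
\sup\bigg\{\frac{P_{X_i}(A)\,P_{X_j}(B)^2}{P_{(X_i,X_j)}(A\times B)}:\ A,B\subseteq\R\text{ Borel},\ P_{(X_i,X_j)}(A\times B)>0\bigg\}=\infty .
\end{equation}
In \cite{MKFR}, condition \eqref{BG} is also written as $\mu_S\le KP_X$ on Borel rectangles of $\R^S\times\R^{-S}$, for all $S$ and some constant $K$. This is the same condition: the inequality passes to finite disjoint unions of rectangles, and then to all Borel sets by the monotone class theorem.

\subsection{Marginal game and its operator}\label{sec::game}

The payoff of a coalition $S$ in the marginal game of $f\in L^2(\tP)$ is
\[
M_Sf(x):=\int f(x_S,y)\,P_{X_{-S}}(dy),\qquad M_Nf:=f .
\]
The variable $x_S$ has the same law under $\mu_S$ as under $P_X$. Hence Jensen's inequality and Fubini's theorem give
\begin{equation}\label{basic}
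\|M_Sf\|^2\le\int f^2\,d\mu_S,\qquad \langle M_Sf,g\rangle=\int fg\,d\mu_S\quad\text{for all } g=g(x_S)\in L^2(P_X).
\end{equation}
Fubini's theorem applies because both $f$ and $g$ lie in $L^2(\mu_S)$.

Given real weights $w(S)$, $S\subsetneq N$, the marginal operator $\oper=(\oper_1,\dots,\oper_n)$, denoted $\bar{\oper}^{ME}$ in \cite{MKFR}, is
\begin{equation}\label{operator}
\oper_i:=\sum_{S\subseteq N\setminus\{i\}}w(S)\big(M_{S\cup\{i\}}-M_S\big).
\end{equation}
The Shapley value has $w(S)=|S|!\,(n-|S|-1)!/n!$, and the Banzhaf value has $w(S)=2^{1-n}$. If $\tP\ll P_X$, then by \eqref{basic} each $M_S$ annihilates the functions that vanish $P_X$-a.e., so $M_S$ and $\oper$ are well-defined on $H_X$.

\subsection{Relevant works on stability}

The setting, the conditions \eqref{BG} and \eqref{UO}, and the choice of rectangle indicators as test models are due to \cite{MKFR}, where Jensen's inequality and the change of measure by $r_S$ are also used. We know of no proof of the theorem other than the one given there.

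Articles \cite{Slack,Frye} show that marginal Shapley values can be manipulated by altering the model away from the data. The paper \cite{Lin} bounds the change in attributions by the supremum distance between models, which for the marginal game is taken over the whole input space. The work \cite{BFL} studies the kernel of a component of the Shapley operator on the product of the marginal supports. It separates the coalitions that contain the feature from those that do not, as we do in the appendix.

Two tools in the appendix are standard. Averaging over subsets to isolate off-diagonal terms is the usual decoupling device; see \cite[\S6.1]{Vershynin}. Lemma \ref{lmm::norm} is an instance of the norm formula for weighted conditional expectation operators; see \cite{Herron,EJ}. We prove what we need of both.

\section{Stability of the marginal game operator}

\subsection{Boundedness and unboundedness}\label{sec::proof}

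We begin with a bound for one increment of the game.

\begin{lemma}[\bf increments]\label{lmm::increment}
Suppose $\tP\ll P_X$ and \eqref{BG} holds. For $S\subseteq T\subseteq N$ and $f\in H_X$,
\[
\|M_Tf-M_Sf\|^2\le\int\big(r_T+(r_S-r_T)^2\big)f^2\,dP_X .
\]
\end{lemma}

\begin{proof}
Put $u=M_Tf$, $v=M_Sf$ and $d=(r_S-r_T)f$. Since $v$ is a function of $x_S$, and therefore of $x_T$, the identity in \eqref{basic} gives $\langle v-u,v\rangle=\langle d,v\rangle$. Thus
\[
\|u-v\|^2=\|u\|^2+2\langle d,v\rangle-\|v\|^2\le\|u\|^2+\|d\|^2,
\]
and $\|u\|^2\le\int r_Tf^2\,dP_X$ by the inequality in \eqref{basic}.
\end{proof}

The next lemma concerns an arbitrary linear combination of payoffs and does not need $\tP\ll P_X$.

\begin{lemma}[\bf single event]\label{lmm::event}
Let $L=\sum_{S\subseteq N}c_SM_S$ with $c_S\in\R$. If \eqref{UO} holds for $(i,j)$ and $\gamma:=\sum_{S:\,i\in S,\,j\notin S}c_S\ne0$, then $\|Lf\|/\|f\|$ is unbounded over indicator functions $f$ with $\|f\|>0$.
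\end{lemma}

\begin{proof}
Let $f(x)=\1_A(x_i)\1_B(x_j)$, $\alpha=P_{X_i}(A)$, $\beta=P_{X_j}(B)$, and $p=P_{(X_i,X_j)}(A\times B)=\|f\|^2>0$. The set $\{x_i\in A,\,x_j\notin B\}$ has probability $\alpha-p$. On this set
\[
M_Sf=0\ \text{ if } j\in S,\qquad M_Sf=\beta\ \text{ if } i\in S,\ j\notin S,\qquad M_Sf=p\ \text{ if } i,j\notin S,
\]
so that $Lf=\gamma\beta+\gamma_0p$ there, where $\gamma_0:=\sum_{S:\,i,j\notin S}c_S$. With $q:=\alpha\beta^2/p$ we obtain
\[
\frac{\|Lf\|^2}{\|f\|^2}\ge\frac{(\gamma\beta+\gamma_0p)^2(\alpha-p)}{p}=q\Big(\gamma+\gamma_0\frac p\beta\Big)^2\Big(1-\frac p\alpha\Big).
\]
By \eqref{UO} we can choose $A,B$ so that $q\to\infty$. As $p/\alpha$ and $p/\beta$ are at most $1/q$, the right-hand side is $(\gamma^2+o(1))\,q\to\infty$.
\end{proof}

\begin{theorem}[\bf game value boundedness]\label{thm::main}
Suppose $\tP\ll P_X$, and let the weights in \eqref{operator} be any real numbers.
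\begin{itemize}
\item[$(i)$] If \eqref{BG} holds, then $H_X=L^2(P_X)$, the operator $\oper$ is bounded, and for all $i\in N$ and $f\in L^2(P_X)$
\[
\|\oper_if\|\le C_\eps\Big(\sum_{S\subseteq N\setminus\{i\}}|w(S)|\Big)\|f\|,\qquad C_\eps:=\sqrt{1+\eps+4\eps^2}\le1+2\eps .
\]

\item[$(ii)$] Suppose \eqref{UO} holds for $(i,j)$, and set
\[
a:=\sum_{S\subseteq N\setminus\{i,j\}}w(S),\qquad b:=\sum_{S\subseteq N\setminus\{i,j\}}w(S\cup\{i\}).
\]
If $a\neq0$, then $\oper_i$ is unbounded on $H_X$. If $b\ne0$, then $\oper_j$ is unbounded on $H_X$. In either case $\oper$ is unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
Under \eqref{BG} we have $\int f^2\,d\tP\le(1+\eps)\|f\|^2$, so $H_X=L^2(P_X)$. Moreover $r_T+(r_S-r_T)^2\le C_\eps^2$, so $(i)$ follows by applying Lemma \ref{lmm::increment} to each term of \eqref{operator}. Part $(ii)$ is Lemma \ref{lmm::event}, since $\gamma=a$ for $L=\oper_i$ and $\gamma=-b$ for $L=\oper_j$.
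\end{proof}

\subsection{Conditions on the weights}\label{sec::weights}

\begin{remark}\label{rem::compare}
Part $(i)$ of \cite[Theorem 3.4]{MKFR} is part $(i)$ above with the constant $1+2\eps$. Part $(ii)$ of that theorem assumes $w\ge0$ and $a>0$, and asserts that $\oper_i$, $\oper_j$ and $\oper$ are unbounded. Theorem \ref{thm::main} contains all of this except the assertion about $\oper_j$ when $b=0$, and that assertion is false by Example \ref{ex::sharp}. The proof in \cite{MKFR} also relies on $b>0$, which it infers from $w\ge0$ and $a>0$. The inference fails, for instance, if $w(\varnothing)=1$ and all other weights vanish. The Shapley and Banzhaf values are not affected, since they have $a=b=\frac12$.
\end{remark}

\begin{example}\label{ex::sharp}
Let the features other than $X_i,X_j$ be constant, and let $(X_i,X_j)$ have the mass function
\[
p(k,0)=2^{-k-1},\qquad p(k,1)=3^{-k},\qquad k=1,2,\dots
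\]
All these masses are positive, so $\tP\ll P_X$. The feature $X_j$ is uniform on $\{0,1\}$, and $\alpha_k:=P_{X_i}(\{k\})$ lies between $2^{-k-1}$ and $2^{1-k}$. For $A=\{k\}$ and $B=\{1\}$ the ratio in \eqref{UO} is at least $\frac18(3/2)^k$, so \eqref{UO} holds.

On the other hand, $p(k,l)\ge\frac12 3^{-k}$ gives $\sum_k\alpha_k^2/p(k,l)\le8\sum_k(3/4)^k=24$. By the Cauchy-Schwarz inequality,
\[
\|M_{\{j\}}f\|^2=\frac12\sum_{l}\Big(\sum_k\alpha_kf(k,l)\Big)^2\le12\sum_{k,l}p(k,l)f(k,l)^2=12\|f\|^2 .
\]
Here $M_S=M_{S\cap\{i,j\}}$ for all $S$, the operator $M_{\{i,j\}}$ is the identity $I$, and $M_\varnothing$ is bounded. For a suitable constant $b'$ we have
\[
\oper_i=a(M_{\{i\}}-M_\varnothing)+b'(I-M_{\{j\}}),\qquad
\oper_j=a(M_{\{j\}}-M_\varnothing)+b(I-M_{\{i\}}).
\]
Thus $\oper_i$ is bounded whenever $a=0$, and $\oper_j$ is bounded whenever $b=0$. The conditions on the weights for these two components in Theorem \ref{thm::main}$(ii)$ are therefore the weakest possible.
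\end{example}

\begin{remark}
Each component of a linear coalitional value, such as the Owen value, has the form $\sum_Sc_SM_S$. Lemma \ref{lmm::event} therefore also proves \cite[Proposition A.1]{MKFR}, using only one of the three non-vanishing conditions imposed there. Furthermore, \S\ref{sec::proof} never uses that the features are scalar. Theorem \ref{thm::main} thus holds for quotient games, with groups of features in the role of $X_1,\dots,X_n$. Independent groups correspond to $\eps=0$.
\end{remark}

\section{An exact stability criterion}\label{sec::criterion}

Conditions \eqref{BG} and \eqref{UO} do not cover all distributions. The difficulty in the remaining cases is that ill-posed or unbounded terms of \eqref{operator} might cancel; compare \cite[Theorem 3.3$(ii)$]{MKFR}. In Lemma \ref{lmm::event} we restricted attention to a set on which every coalition containing a given feature has payoff zero. Averaging over such sets shows that, for positive weights, the cancellation cannot occur in all components at once.

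When $\tP\ll P_X$, define the $[0,\infty]$-valued functions
\[
\rho_S(x):=\int r_S(x_S,y)\,P_{X_{-S}}(dy),\qquad \rho_N:=1 .
\]

\begin{theorem}[\bf characterization]\label{thm::criterion}
Suppose $w(S)>0$ for all $S\subsetneq N$.
\begin{itemize}
\item[$(i)$] $\oper$ is well-defined on $H_X$ if and only if $\tP\ll P_X$.
\item[$(ii)$] In that case, $\oper$ is bounded on $H_X$ if and only if $\rho_S\in L^\infty(P_X)$ for every $S\subseteq N$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app::criterion}.
\end{proof}

\begin{example}
Fix $\theta>0$ and put $g(t)=(1+\theta)t^\theta$. Let $X$ have the density $g((x_1+x_2+x_3)\bmod1)$ on $[0,1)^3$. Any two features are independent and uniform, so \eqref{UO} fails for every pair. For $\varnothing\ne S\subsetneq N$ the measure $\mu_S$ is uniform on the cube, and $r_S$ is the reciprocal of the density, so \eqref{BG} fails too. For these $S$ we have $\rho_S\equiv\int_0^1dt/g(t)$. Hence the marginal Shapley operator is bounded precisely when $\theta<1$.
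\end{example}

\section{Conclusion}\label{sec::conclusion}

The stability theorem of \cite{MKFR} reduces to two elementary facts: an inner product identity for nested coalitions, and the value of the game on one event. This route lowers the Lipschitz constant, removes the sign restriction on the weights, and identifies the weights for which the assertion about each component is true. For the Shapley value, and for any game value with positive weights, the explanation vector is stable exactly when the payoff of every coalition is.

\appendix
\section{On the stability criterion}

\subsection{Two lemmas on the marginal game}

\begin{lemma}[\bf no cancellation]\label{lmm::nocancel}
Suppose all weights are non-negative. Let $S\subsetneq N$ and $0\le f\in L^2(\tP)$, and write $f_{i,A}(x):=f(x)\1_A(x_i)$ for Borel sets $A\subseteq\R$. Then
\[
w(S)\|M_Sf\|\le w(S)\|f\|+4\sum_{i\notin S}\sup_A\|\oper_if_{i,A}\| .
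\]
\end{lemma}

\begin{proof}
Fix $i\notin S$. If $x_i\notin A$, then $M_Tf_{i,A}(x)=0$ whenever $i\in T$, so $-\oper_if_{i,A}(x)$ is the sum of the non-negative terms $w(T)M_Tf_{i,A}(x)$ with $i\notin T$. Keeping only $T=S$ gives, for $P_X$-a.e.\ $x$,
\begin{equation}\label{cut}
w(S)\int f(x_S,y)\,\1_{\{x_i\notin A,\ y_i\in A\}}\,P_{X_{-S}}(dy)\le|\oper_if_{i,A}(x)| .
\end{equation}
Divide $[-m,m)$ into intervals of length $1/m$, and average \eqref{cut} over the finitely many unions $A$ of these intervals. The average $G_m$ of the right-hand sides satisfies $\|G_m\|\le\sup_A\|\oper_if_{i,A}\|$. If $x_i\ne y_i$, then for all large $m$ these two points lie in different intervals, and the average of the indicator is $\frac14$. By Fatou's lemma,
\[
\tfrac14w(S)F_i\le\liminf_{m\to\infty}G_m,\qquad\text{where}\quad F_i(x):=\int f(x_S,y)\,\1_{\{y_i\ne x_i\}}\,P_{X_{-S}}(dy).
\]
A second use of Fatou's lemma gives $w(S)\|F_i\|\le4\sup_A\|\oper_if_{i,A}\|$. Finally, every $y$ either equals $x_{-S}$ or differs from it in some coordinate. Hence $0\le M_Sf\le f+\sum_{i\notin S}F_i$, and the claim follows.
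\end{proof}

\begin{lemma}[\bf norm of a payoff]\label{lmm::norm}
If $\tP\ll P_X$, the operator norm of $M_S$ on $H_X$ equals $\|\rho_S\|_\infty^{1/2}$, whether finite or not.
\end{lemma}

\begin{proof}
Let $f\in H_X$ and $v=M_Sf\in L^2(P_X)$. By \eqref{basic}, the Cauchy-Schwarz inequality and Tonelli's theorem,
\[
\|v\|^2=\int fv\,r_S\,dP_X\le\|f\|\Big(\int r_Sv^2\,d\mu_S\Big)^{1/2}=\|f\|\Big(\int\rho_Sv^2\,dP_X\Big)^{1/2}.
\]
So the norm is at most $\|\rho_S\|_\infty^{1/2}$.

Conversely, suppose $\|M_Sf\|^2\le\lambda\|f\|^2$ on $H_X$. For $k\ge1$ put $t=\min(r_S,k)$, $u=M_St$ and $D=\{u>\lambda\}$. The bounded function $f=t\1_D$ satisfies $M_Sf=u\1_D$, because $\1_D$ depends only on $x_S$. Since $t^2\le t\,r_S$,
\[
\int_Du^2\,dP_X\le\lambda\int_Dt^2\,dP_X\le\lambda\int_Dt\,d\mu_S=\lambda\int_Du\,dP_X .
\]
This forces $P_X(D)=0$. Letting $k\to\infty$, monotone convergence gives $\rho_S\le\lambda$ $P_X$-a.e.
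\end{proof}

\subsection{Proof of Theorem \ref{thm::criterion} (characterization)}\label{app::criterion}

\begin{proof}
Sufficiency in $(i)$ was shown in \S\ref{sec::game}. Suppose $\oper$ is well-defined on $H_X$, and let $f=\1_D$ for a Borel set $D$ with $P_X(D)=0$. Every $f_{i,A}$ is zero in $H_X$, so Lemma \ref{lmm::nocancel} gives $\|M_Sf\|=0$ for all $S\subsetneq N$. By \eqref{basic}, $\mu_S(D)=\langle M_Sf,1\rangle=0$. As $\mu_N=P_X$, this proves $(i)$.

If $\oper$ is bounded, then so is every $M_S$, by Lemma \ref{lmm::nocancel} and the inequalities $|M_Sf|\le M_S|f|$ and $\|f_{i,A}\|\le\|f\|$. The converse is clear from \eqref{operator}. Lemma \ref{lmm::norm} now gives $(ii)$.
\end{proof}

\end{document}
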